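# A converse to the nonsmooth Morse–Sard theorem for subanalytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous subanalytic function is known to be locally constant on the union of its lower and upper critical sets. For real-valued functions on $\mathbb R^n$, $n\ge3$, we determine all the sets and values that occur. Two closed subanalytic sets, with locally constant values on their union, are realized exactly when they have the same interior and obey a maximum principle. A locally Lipschitz realization exists exactly when, in addition, a John condition holds at each point lying in only one of the sets. In the plane the conditions are necessary but not sufficient.

**Key words** Critical set, limiting subdifferential, Morse–Sard theorem, John condition, subanalytic function.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 32B20, 58K05

## 1 Introduction

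The limiting subdifferential attaches two critical sets to a continuous function $f:\mathbb R^n\to\mathbb R$. A point is *lower* critical if $0\in\partial f(x)$, and *upper* critical if $0\in\partial(-f)(x)$. Bolte, Daniilidis and Lewis [1] proved that a subanalytic $f$ is constant on each connected component of the union of these sets. We ask what else the two sets must satisfy. Can they be prescribed independently, together with the values of $f$ on them?

An example suggests that they interact. The locally Lipschitz function
$$f(x_1,x_2)=\big|\,|x_2|-x_1^2\,\big| \tag{1}$$
is lower critical exactly on two tangent parabolas. The ridge between them flattens as it approaches the origin, which is therefore upper critical. The function $\sqrt f$ has the same lower critical set and no upper critical point, but it is not locally Lipschitz. We shall see that *every* locally Lipschitz subanalytic function with this lower critical set is upper critical at the origin.

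The theorem of [1] has been extended to Clarke critical points [3, 4] and to tame set-valued mappings [10], and the local extrema of subanalytic functions are studied in [8]. Those works start from a given function. The closest work on the inverse problem concerns smooth functions: Norton and Pugh [13] treat the plane, and Grayson and Pugh [9] treat $\mathbb R^3$. There the lower and upper sets coincide, and the obstructions are topological. We know of no earlier treatment of the nonsmooth problem.

Theorem 13 solves it for real-valued functions when $n\ge3$. For continuous subanalytic functions, only two constraints need to be added to the conclusion of [1]. The two closed subanalytic sets must have the same interior, and a maximum principle must hold on each bounded component of the complement of their union. Morse theory contributes nothing further. Lipschitz continuity adds exactly one constraint, which is metric:

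> At a lower critical point that is not upper critical, the complement of the lower critical set satisfies John's twisted cone condition, and likewise with lower and upper exchanged.

For compact sets we also characterize the coercive case and obtain semialgebraic functions from semialgebraic data (Theorem 14). All these conditions remain necessary in the plane. There they are not sufficient (Remark 2), and we do not give a planar characterization.

Section 2 collects the tools. Section 3 proves necessity and then carries out the construction.

## 2 Preliminaries

Throughout, $n\ge2$. We write $\mathbb B(x,r)$ for an open ball and $d_X$ for the distance to a set $X$, with the convention $d_\emptyset=1$.

### 2.1 Tools from subanalytic geometry

We say *definable* for globally subanalytic. Bounded subanalytic sets are definable, as are restrictions of continuous subanalytic functions to balls. The connected components of a subanalytic set form a locally finite family.

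We use the standard properties of definable sets [6, 7]: stability under first-order formulas, definable choice, $C^1$ cell decomposition, triangulation, Hardt triviality, and the frontier inequality $\dim(\operatorname{cl}X\setminus X)<\dim X$. A positive nondecreasing definable function on $(0,1]$ is bounded below by $\varepsilon t^m$ for some $\varepsilon>0$ and some integer $m\ge1$. These facts, and the next two lemmas, also hold in the semialgebraic class.

**Lemma 1** *Let $(N_p)$ be a definable family of subsets of $S^{n-1}$ of dimension at most $n-2$. There is $\beta>0$ such that each $N_p$ misses some spherical cap of radius $\beta$.*

**Proof.** Otherwise choose $p(t)$ definably, for $0<t<1$, so that $N_{p(t)}$ meets every cap of radius $t$. The set $\{(\theta,t):\theta\in N_{p(t)}\}$ has dimension at most $n-1$, and its frontier contains $S^{n-1}\times\{0\}$. This contradicts the frontier inequality. $\diamond$

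**Lemma 2** *Let $(X_p)$ be a definable family of compact subsets of $\mathbb R^n$. The triples $(p,x,y)$ with $x,y$ in the same component of $X_p$ form a definable set. Moreover, there are a constant $N$ and a definable family of paths $\gamma_{p,x,y}:[0,1]\to X_p$ from $x$ to $y$, with Lipschitz constants at most $N\operatorname{diam}X_p$.*

**Proof.** Hardt triviality and triangulation give the first assertion and a definable family of continuous paths. Each coordinate of each path has at most $k$ intervals of monotonicity, with $k$ uniform. The sum $\lambda(t)$ of the variations of the coordinates on $[0,t]$ is therefore definable in all variables, continuous in $t$, and at most $nk\operatorname{diam}X_p$. Reparametrize proportionally to $\lambda$. $\diamond$

### 2.2 Tools from variational analysis

Let $\hat\partial$ and $\partial$ denote the Fréchet and limiting subdifferentials [14].

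**Definition 3 (critical sets)** For continuous $f$, set
$$L\text{-crit}\,f=\{x:0\in\partial f(x)\},\qquad U\text{-crit}\,f=L\text{-crit}(-f),$$
and let $\operatorname{crit}f$ be their union.

We work with the ascending slope
$$|\nabla^+f|(x)=\limsup_{y\to x}\frac{\max\{f(y)-f(x),0\}}{|y-x|}.$$
It satisfies
$$\operatorname{dist}(0,\partial(-f)(x))\le|\nabla^+f|(x)\le\operatorname{dist}(0,\hat\partial(-f)(x)). \tag{2}$$
The second inequality is immediate. For the first, if $\sigma>|\nabla^+f|(x)$, then $x$ locally minimizes $-f+\sigma|\cdot-x|$, and the sum rule applies. Thus *a point fails to be upper critical exactly when $|\nabla^+f|$ is bounded away from zero near it*.

For locally Lipschitz $g$, a point fails to be Clarke critical exactly when $\langle\nabla g,e\rangle\ge\sigma$ almost everywhere near it, for some unit vector $e$ and some $\sigma>0$. Lower and upper critical points are Clarke critical.

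**Theorem 4** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and subanalytic.*

*(i) The sets $L\text{-crit}\,f$ and $U\text{-crit}\,f$ are closed and subanalytic, and $f$ is locally constant on their union* [1, Proposition 10, Theorem 14, Remark 6].

*(ii) If $a\in U\text{-crit}\,f$, there are $\theta\in[0,1)$ and $\rho>0$ such that $|f(x)-f(a)|^\theta\le\rho|x^*|$ whenever $x$ is near $a$, $f(x)\ne f(a)$ and $x^*\in\partial(-f)(x)$* [1, Theorem 15], [2].

*(iii) A locally Lipschitz definable function on an open set has finitely many Clarke critical values.*

For (iii), finiteness on each compact subset is proved in [3]. The set of critical values is then countable and definable, hence finite.

The next lemma is the usual discrete construction of curves of descent (compare [5]), applied to $-f$.

**Lemma 5** *Let $f$ be continuous and $\sigma>0$.*

*(i) If $|\nabla^+f|>\sigma$ on $\mathbb B(x,\rho)\cap\{f\ge f(x)\}$, there is a $1$-Lipschitz path $\gamma:[0,\rho]\to\mathbb R^n$ with $\gamma(0)=x$ and $f(\gamma(t))\ge f(x)+\sigma t$.*

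*(ii) If $z\in\operatorname{cl}\{f>f(z)\}$ and $|\nabla^+f|>\sigma$ at all points of $\{f>f(z)\}$ near $z$, then $|\nabla^+f|(z)\ge\sigma$.*

**Proof.** Put $x_0=x$. For $0\le j<k$, let $x_{j+1}$ maximize $f-\sigma|\cdot-x_j|$ on $\operatorname{cl}\mathbb B(x_j,\rho/k)$. An interior maximizer would have ascending slope at most $\sigma$ and value at least $f(x)$. Hence $|x_{j+1}-x_j|=\rho/k$ and $f(x_{j+1})\ge f(x_j)+\sigma\rho/k$. A uniform limit of the resulting polygonal paths proves (i). For (ii), apply (i) at points of $\{f>f(z)\}$ tending to $z$, and take a limit again. $\diamond$

Finally, we need a local form of the condition introduced in [11].

**Definition 6 (John property)** A closed set $A$ has the *exterior John property* at $a\in A$ if there is $\kappa\in(0,1]$ such that every $x\in\mathbb B(a,\kappa)\setminus A$ is the origin of a $1$-Lipschitz path $\gamma:[0,\kappa]\to\mathbb R^n$ with $d_A(\gamma(t))\ge\kappa t$ for all $t$.

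## 3 Main results

**Definition 7 (admissible data)** Let $A,B\subset\mathbb R^n$ be closed and subanalytic, let $Z=A\cup B$, and let $c:Z\to\mathbb R$. The triple $(A,B,c)$ is *admissible* if the following hold.

- **(A1)** The function $c$ is locally constant.
- **(A2)** $\operatorname{int}A=\operatorname{int}B$.
- **(A3)** For each bounded component $\Omega$ of $\mathbb R^n\setminus Z$, the restriction of $c$ to $\operatorname{bd}\Omega$ is not constant, all its minimizers lie in $A$, and all its maximizers lie in $B$.

It is *Lipschitz admissible* if, in addition:

- **(A4)** The set $A$ has the exterior John property at every point of $A\setminus B$, and $B$ has it at every point of $B\setminus A$.

Necessity rests on the following lemma, which says that a hypersurface of one-sided lower critical points is the floor of a valley.

**Lemma 8** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and subanalytic, with $A=L\text{-crit}\,f$ and $B=U\text{-crit}\,f$. Let $a\in A\setminus B$. There is $\sigma>0$ such that every small ball $V$ centred at $a$ misses $B$ and has these properties.*

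*(i) $f=f(a)$ on $A\cap V$, and $|\nabla^+f|>\sigma$ on $V$.*

*(ii) There is a compact definable set $\Sigma\subset A$ of dimension at most $n-2$ such that each $p\in(A\cap V)\setminus\Sigma$ has a neighbourhood $W$ with $f>f(a)$ on $W\setminus A$.*

**Proof.** Part (i) follows from Theorem 4(i) and (2). Assume $f(a)=0$. Let $Y\subset V$ consist of the zeros of $f$ and the points near which $f$ is not $C^1$. By (i), $f$ is nowhere locally constant in $V$, so $\dim Y\le n-1$.

Partition $Y$ into finitely many definable $C^1$ manifolds, compatibly with $A$. Take the closure of the union of all their frontiers and of the pieces of dimension at most $n-2$. Let $\Sigma$ be its intersection with $A$.

A point $p\in(A\cap V)\setminus\Sigma$ has a neighbourhood $W\subset V$ in which $Y$ and $A$ coincide with a hypersurface dividing $W$ into two sides. On each side, $f$ is $C^1$ and has constant sign, and $|\nabla^+(-f)|=|\nabla f|>\sigma$. Suppose $f<0$ on one side. Lemma 5(ii), applied to $-f$, then gives $|\nabla^+(-f)|\ge\sigma$ on $A\cap W$ as well. So $p$ is not lower critical, a contradiction. $\diamond$

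**Proposition 9** *For $f,A,B$ as in Lemma 8, the triple $(A,B,f|_{A\cup B})$ is admissible. Moreover, for any component $\Omega$ of $\mathbb R^n\setminus(A\cup B)$, the maximizers of $f$ on $\operatorname{cl}\Omega$ lie in $B$, and the minimizers lie in $A$.*

**Proof.** Theorem 4(i) gives (A1). It also shows that $f$ is locally constant on $\operatorname{int}A$ and on $\operatorname{int}B$, which gives (A2).

Let $a$ maximize $f$ on $\operatorname{cl}\Omega$. Local maximizers are upper critical, so $f<f(a)$ on $\Omega$ and $a\in\operatorname{bd}\Omega$. Suppose $a\in A\setminus B$, and take $V,\Sigma$ from Lemma 8. Part (ii) of that lemma forces $V\cap\operatorname{bd}\Omega\subset\Sigma$. The set $V\setminus\Sigma$ is connected and dense in $V$. It meets $\Omega$ and misses $\operatorname{bd}\Omega$, so it lies in $\Omega$. Hence $a$ is a local maximizer, contradicting $a\notin B$.

Minimizers are treated symmetrically. For bounded $\Omega$, both extrema are attained, and only on the boundary. This gives (A3). $\diamond$

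**Theorem 10** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and subanalytic. Then $L\text{-crit}\,f$ has the exterior John property at each of its points that is not upper critical.*

**Proof.** Use the notation of Lemma 8, with $f(a)=0$ and $V=\mathbb B(a,8R)$. Let $\ell$ be a Lipschitz constant on $V$, and put $\mu=\sigma/\ell<1$. Then
$$f\le\ell\,d_A\quad\text{on }\mathbb B(a,4R). \tag{3}$$
By (3), the paths of Lemma 5 move away from $A$ at a linear rate when they start in $\{f\ge0\}$. The difficulty is to reach that set from an arbitrary point.

For $x\in\mathbb B(a,R)\setminus A$ and $\theta\in S^{n-1}$, put
$$\tau_x(\theta)=\min\big\{2R,\ \inf\{t>0:x+t\theta\in A\}\big\}.$$
Let $N_x$ consist of the discontinuities of $\tau_x$ and the directions from $x$ to points of $\Sigma$. These sets form a definable family and have dimension at most $n-2$. By Lemma 1, there is $\beta\in(0,1/2)$, independent of $x$, such that $N_x$ misses a cap $\{|\theta-e|<4\beta\}$. The open set
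$$G=\{x+t\theta:\ |\theta-e|<4\beta,\ 0<t<\tau_x(\theta)\}$$
misses $A$ and is stable under homotheties of centre $x$ and ratio in $(0,1]$. Let $\rho=\tau_x(\theta_0)$ be the minimum of $\tau_x$ on $\{|\theta-e|\le\beta\}$. We use the inequality $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|$ to compare directions.

If $\rho\ge R$, the ball $\mathbb B(x+te,\beta t/2)$ lies in $G$ for $0<t\le R/2$. The ray in direction $e$ is then the required path.

Suppose $\rho<R$. Then $p=x+\rho\theta_0$ belongs to $A\setminus\Sigma$. Seen from $x$, the points of $D=\mathbb B(p,\beta\rho)$ have directions within $3\beta$ of $e$ and distances in $(0,2R)$. Since $\tau_x$ is continuous on the cap,
$$D\cap\operatorname{bd}G\subset A. \tag{4}$$

By Lemma 8(ii), there is $q\in(x,p)$ with $|q-p|<\beta\rho/4$ and $f(q)>0$. Follow a path from Lemma 5(i), starting at $q$, for time $\beta\rho/4$. It stays in $D\cap\{f>0\}$, hence in $G$ by (4). Its endpoint $y$ satisfies
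$$|y-p|<\beta\rho/2,\qquad |y-x|\le2\rho,\qquad f(y)\ge\sigma\beta\rho/4.$$
By (3), the ball $\mathbb B(y,\mu\beta\rho/4)$ lies in $D\setminus A$. By (4), it lies in $G$.

Contracting this ball towards $x$ shows that $d_A\ge\mu\beta t/8$ at the point of $[x,y]$ at distance $t$ from $x$. Continue this segment by a path from Lemma 5(i) starting at $y$. After a further time $s\le R$, inequality (3) gives
$$d_A\ge\mu\beta\rho/4+\mu s\ge(\mu\beta/8)(|y-x|+s).$$
Thus $\kappa=\min\{\mu\beta/8,R/2\}$ works in both cases. $\diamond$

**Remark 1** The parabolas of example (1) fail the exterior John property at the origin. A $1$-Lipschitz path from $(\varepsilon,0)$ that avoids them is within distance $4\varepsilon^2$ of them at time $\varepsilon$. This proves the claim made in the introduction.

We turn to sufficiency. The first lemma supplies the behaviour near the prescribed sets. In the Lipschitz case, the John constants may degenerate as one approaches $B$, and the function must nevertheless be subanalytic there.

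**Lemma 11** *Let $A,B$ be closed and subanalytic, with $\operatorname{int}A\subset B$. There is a continuous subanalytic function $u:\mathbb R^n\to[0,\infty)$ with zero set $A$, locally Lipschitz off $A$, and with no upper critical point in $A\setminus B$.*

*If $A$ has the exterior John property at every point of $A\setminus B$, then $u$ can be taken locally Lipschitz everywhere. In either case, $u$ can be taken semialgebraic when $A,B$ are compact and semialgebraic.*

**Proof.** If $A=\emptyset$, take $u=1$. Otherwise write $d=d_A$. No point of $A\setminus B$ is interior to $A$. By Lemma 5(ii), it therefore suffices to bound $|\nabla^+u|$ away from zero at the points *outside* $A$ near each $a\in A\setminus B$. In Steps 1–3, $A$ and $B$ are compact.

*Step 1: the continuous case.* Apply Theorem 4(ii) to $d$, and use (2) and the compactness of $A$. We obtain $\sigma>0$ and a rational $\theta\in(0,1)$ such that $|\nabla^+d|\ge\sigma d^\theta$ wherever $d$ is positive and small. Take $u=d^{1-\theta}$.

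*Step 2: a definable family of paths.* Assume the John property. For $0<\varepsilon<1$, call $x\notin A$ *$\varepsilon$-free* if the component of $x$ in
$$X(x,\varepsilon)=\{z:\ d(z)\ge\varepsilon d(x),\ |z-x|\le d(x)/\varepsilon\}$$
contains a point where $d\ge8d(x)$. This condition is definable by Lemma 2, and it persists when $\varepsilon$ decreases.

Along a path from Definition 6,
$$d(\gamma(t))\ge\max\{\kappa t,\ d(x)-t\}\ge\kappa d(x)/2.$$
Stopping at time $8d(x)/\kappa$ shows that all $x\notin A$ close enough to $a$ are $\kappa/8$-free.

Put $b=\min\{1,d_B\}$. For $0<t\le1$, let $\varphi(t)$ be the supremum of those $\varepsilon\in(0,1)$ for which every $x$ with $b(x)\ge t$ and $0<d(x)\le\varepsilon$ is $\varepsilon$-free. This function is definable and nondecreasing. It is positive because $A\cap\{b\ge t\}$ is a compact subset of $A\setminus B$.

Choose $0<\varepsilon_0\le1/4$ and an integer $m\ge1$ with $\varepsilon_0t^m<\varphi(t)$ on $(0,1]$, and set
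$$w=\varepsilon_0b^m,\qquad E=\{x:0<d(x)\le w(x)^2\}.$$
Every $x\in E$ is $w(x)$-free. Lemma 2 and definable choice give a constant $N$ and a definable family of paths $\gamma_x:[0,1]\to X(x,w(x))$, for $x\in E$, with
$$\gamma_x(0)=x,\qquad d(\gamma_x(1))\ge8d(x),\qquad \operatorname{Lip}\gamma_x\le N\,d(x)/w(x).$$

*Step 3: the Lipschitz function.* Define $u=\max\{v,d^2\}$, where
$$v(z)=\sup_{x\in E,\ 0\le t\le1}\Big\{\frac{1+t}{2}\,w(x)d(x)-2|z-\gamma_x(t)|\Big\}. \tag{5}$$
If $E$ is empty, this means $u=d^2$. Otherwise $v$ is definable and $2$-Lipschitz, and $v\le d$ because $w(x)d(x)\le d(\gamma_x(t))$. So $u$ is locally Lipschitz with zero set $A$. Taking $x=z$ and $t=0$ gives
$$v\ge wd/2\quad\text{on }E. \tag{6}$$

Fix $a\in A\setminus B$, so that $w(a)>0$. If the term indexed by $(x,t)$ in (5) is positive at $z$, then
$$d(z)\ge w(x)d(x)/2,\qquad |z-x|\le2d(x)/w(x)\le b(x)/2.$$
In particular $b(x)\ge b(z)/2$. As $z\to a$, it follows that $w(x)$ stays bounded away from zero and $d(x)\to0$. Hence the whole path $\gamma_x$ tends to $a$, uniformly over such $x$.

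Consequently, for $z\notin A$ close enough to $a$, we have $z\in E$ and $u=v>0$ near $z$. Moreover, each $x$ contributing a positive term satisfies
$$w(x)\ge w(a)/2,\qquad\gamma_x(1)\in E,\qquad w(\gamma_x(1))\ge w(x)/2.$$
By (6), these imply $v(\gamma_x(1))\ge2w(x)d(x)$.

Take a maximizing sequence $(x_k,t_k)$ for $v(z)$. After passing to a subsequence, $x_k\to x$, $t_k\to t$, and $\gamma_{x_k}\to\gamma$ uniformly. Put $H=w(x)d(x)\ge v(z)>0$. Then $v(\gamma(1))\ge2H$, and
$$v(z')\ge\frac{1+t'}{2}H-2|z'-\gamma(t')|\quad\text{for all }z'\in\mathbb R^n,\ t'\in[0,1],$$
with equality at $(z,t)$.

If $z\ne\gamma(t)$, moving towards $\gamma(t)$ gives $|\nabla^+v|(z)\ge2$. If $z=\gamma(t)$, then $v(z)\le H$, so $t<1$. Moving forward along $\gamma$ gives
$$|\nabla^+v|(z)\ge\frac{H/2}{Nd(x)/w(x)}=\frac{w(x)^2}{2N}\ge\frac{w(a)^2}{8N}.$$
This is the required bound.

*Step 4: closed sets.* For integers $j\ge0$, let $D_j=\operatorname{cl}\mathbb B(0,j+3)$ and $C_j=\{j\le|x|\le j+1\}$. The compact pair $A\cap D_j$, $(B\cap D_j)\cup\operatorname{bd}D_j$ inherits the hypotheses, and so yields a function $u_j$. Put
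$$u=\max_j\big(\min\{u_j,1\}-2d_{C_j}^2\big).$$
This function is nonnegative with zero set $A$, and locally only finitely many terms are active. Near $a\in A\setminus B$, only terms with $a\in C_j$ can be active. For these, $d_{C_j}^2$ has Lipschitz constant $O(r)$ on $\mathbb B(a,r)$, so their ascending slopes stay bounded away from zero. The ascending slope of a maximum is at least that of any active term. $\diamond$

The second lemma removes unwanted critical points, and it is the only place where $n\ge3$ is needed. Its last step combines the division into a skeleton and a dual skeleton, familiar from Heegaard splittings, with a labelling in the spirit of $st$-numberings of graphs [12].

**Lemma 12** *Let $n\ge3$, and let $\Omega\subset\mathbb R^n$ be open, connected and subanalytic. Let $g:\Omega\to\mathbb R$ be locally Lipschitz and definable near each point of $\Omega$. Assume that its Clarke critical set $K_0$ is closed in $\mathbb R^n$, and that one of the following holds:*

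*(a) $K_0$ is compact, and $g$ attains neither its supremum nor its infimum;*

*(b) $\Omega$ is unbounded.*

*Then $g$ can be modified on a set $F\subset\Omega$, closed in $\mathbb R^n$, into a function $f$ with the same regularity and no lower or upper critical point. In case (a), $F$ is compact, and $f$ is semialgebraic if $g$ is.*

**Proof.** We may assume $K_0\ne\emptyset$.

*Step 1: enlarging $K_0$.* Choose closed balls in $\Omega$, locally finite in $\mathbb R^n$, whose interiors cover $K_0$. Use finitely many in case (a). Let $K_1$ be their union.

In case (a), choose $x^\pm\in\Omega$ with $g(x^-)<\min_{K_1}g$ and $g(x^+)>\max_{K_1}g$. Let $K\subset\Omega$ be a compact connected set containing $K_1$ and $x^\pm$.

In case (b), put $\Omega_0=\Omega$. For an integer $R\ge1$, let $\Omega_R$ be the union of the unbounded components of $\Omega\setminus\operatorname{cl}\mathbb B(0,R)$. The latter set has finitely many components: they are locally finite and, if there are several, each has a closure meeting the sphere. So $\Omega\setminus\Omega_R$ is bounded, and each component of $\Omega_R$ meets $\Omega_{R+1}$. Every point of $\Omega_R$ is therefore the origin of a path in $\Omega_R$ tending to infinity.

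Attach such a path to the centre of each ball, with $R$ as large as possible. Only finitely many centres lie outside any given $\Omega_R$, so the paths form a locally finite family. Their union with $K_1$ is a set $K\subset\Omega$, closed in $\mathbb R^n$, all of whose components are unbounded.

*Step 2: making $g$ piecewise affine near $K$.* Choose a piecewise affine $\psi:\mathbb R^n\to[0,1]$ equal to $1$ near $K$, with support $F\subset\Omega$, compact in case (a). Cover $F\setminus\operatorname{int}K_1$ by a locally finite family of balls $V_i$ such that $\langle\nabla g,e_i\rangle\ge4\sigma_i>0$ almost everywhere near $\operatorname{cl}V_i\subset\Omega$, for unit vectors $e_i$. Mollification and a partition of unity give a smooth function, as close to $g$ as we wish in the fine $C^0$ topology, satisfying these inequalities on $\operatorname{cl}V_i$ with $3\sigma_i$.

Take a locally finite triangulation $T_0$ of $\mathbb R^n$ with sufficiently small, variable mesh and finitely many shapes of simplices up to similarity. Such triangulations come from Whitney decompositions into dyadic cubes. Let $T$ be the barycentric subdivision of $T_0$, and $T'$ that of $T$.

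Interpolate the smooth function affinely on $T$, near $F\cup\bigcup_i\operatorname{cl}V_i$. The control on shapes ensures that gradients are approximated too. We obtain $h$ with $\langle\nabla h,e_i\rangle\ge2\sigma_i$ almost everywhere on $V_i$. By making the vertex values linearly independent over $\mathbb Q$, we also arrange that $h$ has distinct values at the vertices of $T'$.

Put $g_1=(1-\psi)g+\psi h$. For a close enough approximation,
$$\langle\nabla g_1,e_i\rangle\ge2\sigma_i-|h-g|\,|\nabla\psi|\ge\sigma_i\quad\text{almost everywhere on }V_i.$$
Hence all Clarke critical points of $g_1$ lie in $K_1$.

Let $O$ be the interior of the union of the closed $n$-simplices of $T_0$ that meet $K$. For a fine enough mesh, $\psi=1$ near $\operatorname{cl}O$. The set $O$ contains $K$ and is a union of open simplices of $T_0$, and each of its components meets $K$. Thus $O$ is bounded and connected in case (a), and has only unbounded components in case (b).

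In case (a), we may assume $g_1(x^-)<g_1<g_1(x^+)$ on $K_1$. The maximum and minimum of $g_1$ on $\operatorname{cl}O$ are then attained at vertices $q^+$ and $q^-$ of $T$ lying on $\operatorname{bd}O$. Indeed, an extremum in $O$ would be Clarke critical, hence in $K_1$.

*Step 3: relabelling.* The vertices of $T'$ are the barycentres of the simplices of $T$. Two are *neighbours* when one simplex is a proper face of the other. Let $H^+$ be the set of barycentres of the open simplices of $T$ in $O$ of dimension at most $1$. Let $H^-$ be the corresponding set for dimension at least $2$. We claim:

- ($\alpha$) Each of $H^+$ and $H^-$ meets each component of $O$ in a connected graph.
- ($\beta$) Every point of $H^+$ has a neighbour in $H^-$, and conversely. Every vertex of $T$ on $\operatorname{bd}O$ has neighbours in both.

Because $T$ is the barycentric subdivision of $T_0$, every simplex of $T$ in $O$ has a vertex in $O$, and every vertex on $\operatorname{bd}O$ is an endpoint of an edge in $O$. For the same reason, any two vertices in a component of $O$ are joined by an edge path in $O$. Also, every simplex in $\operatorname{cl}O$ is a face of an $n$-simplex in $O$. Finally, the $n$-simplices in a component are connected through $(n-1)$-dimensional faces in $O$, whose barycentres lie in $H^-$ since $n\ge3$. These observations prove ($\alpha$) and ($\beta$).

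We keep $f=g_1$ at all vertices outside $O$. On $H^+$, we assign values with two properties:

- each $p\in H^+$ has a strictly higher neighbour in $H^+\cup\{q^+\}$;
- $f(p)>g_1(p')$ whenever $p'$ is $p$ or a neighbour of $p$ other than $q^+$.

In case (b), the point $q^+$ is omitted from both statements.

In case (a), put $f(p)=g_1(q^+)-\varepsilon k(p)$, where $k(p)$ is the distance from $p$ to $q^+$ in the graph $H^+\cup\{q^+\}$ and $\varepsilon>0$ is small.

In case (b), $H^+$ is a locally finite graph whose components are infinite. Exhaust it by finite sets $\emptyset=J_0\subset J_1\subset\cdots$ such that no $H^+\setminus J_j$ has a finite component. For $p\in J_{j+1}\setminus J_j$, let $k(p)$ be the distance from $p$ to $H^+\setminus J_{j+1}$ within $H^+\setminus J_j$. Put $f(p)=M_j-k(p)$, with $M_j$ increasing sufficiently fast.

Assign values on $H^-$ symmetrically, with all inequalities reversed. Perturb the new values so that neighbours have distinct values and the strict inequalities persist. Extend affinely on $T'$, so that $f=g_1$ outside $O$.

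No vertex in $\operatorname{cl}O$ is a local extremum of $f$:

- A point $p\in H^+$ has a higher neighbour. It also has a neighbour $p'\in H^-$, and $f(p')<g_1(p)<f(p)$. The case of $H^-$ is symmetric.
- A vertex of $T$ on $\operatorname{bd}O$ other than $q^\pm$ has higher and lower neighbours by ($\beta$).
- The point $q^+$ has a lower neighbour in $H^-$. It is not a local maximizer of $g_1$, and the nearby points where $g_1$ is larger lie outside $O$, where $f=g_1$. The case of $q^-$ is symmetric.
- Any other vertex on $\operatorname{bd}O$ is interior to a simplex of $T$ on which $f=g_1$ is affine and nonconstant.

The function $f$ is nonconstant on every positive-dimensional simplex of $T'$ in $\operatorname{cl}O$, and it has no Clarke critical point outside $\operatorname{cl}O$. So it has no local extremum at all. Near $\operatorname{cl}O$, the slopes $|\nabla^+(\pm f)|$ are therefore positive, and they are constant on each open simplex. Hence they are locally bounded away from zero. $\diamond$

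We can now prove the converse.

**Theorem 13 (converse Morse–Sard theorem)** *Let $n\ge3$, let $A,B\subset\mathbb R^n$ be closed and subanalytic, and let $c:A\cup B\to\mathbb R$. There is a continuous subanalytic $f:\mathbb R^n\to\mathbb R$ with*
$$L\text{-crit}\,f=A,\qquad U\text{-crit}\,f=B,\qquad f|_{A\cup B}=c \tag{7}$$
*if and only if $(A,B,c)$ is admissible. There is a locally Lipschitz subanalytic $f$ satisfying (7) if and only if $(A,B,c)$ is Lipschitz admissible.*

**Proof.** Necessity follows from Proposition 9 and from Theorem 10, applied to $f$ and $-f$.

For sufficiency, let $u_A$ and $u_B$ be given by Lemma 11 for the pairs $(A,B)$ and $(B,A)$. Take them locally Lipschitz when (A4) holds. Put
$$P=d_B^2\,u_A,\qquad Q=d_A^2\,u_B.$$
Both functions have zero set $Z=A\cup B$ and are locally Lipschitz off $Z$.

By Theorem 4(iii), $P/Q$ has countably many Clarke critical values on $\mathbb R^n\setminus Z$. Rescale $u_B$ so that $1$ is not among them. The identity
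$$\nabla(P-Q)=Q\,\nabla(P/Q)+(P/Q-1)\nabla Q$$
then shows that $0$ is not a Clarke critical value of $P-Q$ off $Z$. Apply Theorem 4(iii) again, on balls with $Z$ removed. We find an open neighbourhood $W$ of $Z$ such that none of $P$, $-Q$, $P-Q$ has a Clarke critical point in $W\setminus Z$. Shrink $W$ so that $c$ extends to a locally constant function on it.

Let $\Omega$ be a component of $\mathbb R^n\setminus Z$. If it is bounded, let $m_\Omega<M_\Omega$ be the extreme values of $c$ on $\operatorname{bd}\Omega$. Otherwise put $m_\Omega=-\infty$ and $M_\Omega=+\infty$. On $\Omega\cap W$, define
$$g_0=\begin{cases}c+P&\text{where }c=m_\Omega,\\ c-Q&\text{where }c=M_\Omega,\\ c+P-Q&\text{elsewhere.}\end{cases}$$
The components are locally finite, so after shrinking $W$ we have $m_\Omega<g_0<M_\Omega$ for every $\Omega$.

Choose a piecewise affine $\chi:\mathbb R^n\to[0,1]$ equal to $1$ near $Z$ and supported in $W$. On $\Omega$, set
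$$g=\chi g_0+(1-\chi)g_\Omega,$$
where $g_\Omega=(m_\Omega+M_\Omega)/2$ if $\Omega$ is bounded, and $g_\Omega(x)=x_1$ otherwise.

The Clarke critical points of $g$ do not accumulate at $Z$. For bounded $\Omega$, the infimum $m_\Omega$ and the supremum $M_\Omega$ of $g$ are not attained. So Lemma 12 applies in every component. Let $f$ be the resulting function, extended by $c$ on $Z$. It has no lower or upper critical point off $Z$.

Near any point of $Z$,
$$f=c+\eta_1P-\eta_2Q,$$
where $\eta_1,\eta_2$ take values in $\{0,1\}$ and are constant on the trace of each component $\Omega$. Thus $f$ is continuous and subanalytic. On a small ball, multiplication of $P$ or $Q$ by $\eta_i$ does not increase the Lipschitz constant: a segment along which $\eta_i$ changes meets $Z$, where $P=Q=0$. So $f$ is locally Lipschitz under (A4).

It remains to examine the points of $Z$. At $z\in A\cap B$, we have $f(x)-f(z)=O(|x-z|^2)$. Hence $z$ is both lower and upper critical.

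Let $a\in A\setminus B$. Since $f(x)-f(a)\ge-Q(x)$ and $Q(x)=O(|x-a|^2)$, the point $a$ is lower critical. By (A3), no component adjacent to $a$ has $M_\Omega=c(a)$, so $\eta_1=1$ near $a$. The function $u_B$ is Lipschitz near $a$, so $\eta_2Q$ has Lipschitz constant $O(r)$ on $\mathbb B(a,r)$. For some constant $C$ and all small $r$, it follows that
$$|\nabla^+f|\ge d_B^2\,|\nabla^+u_A|-Cu_A-Cr\quad\text{on }\mathbb B(a,r).$$
The right-hand side is bounded away from zero when $r$ is small. Hence $a$ is not upper critical. Points of $B\setminus A$ are treated symmetrically. $\diamond$

For compact data, the behaviour at infinity can also be controlled. We call $f$ *coercive* if $f(x)\to+\infty$ as $|x|\to\infty$.

**Theorem 14** *Let $n\ge3$, and let $(A,B,c)$ be admissible, with $Z=A\cup B$ compact and nonempty. Let $\Omega_\infty$ be the unbounded component of $\mathbb R^n\setminus Z$. There is a coercive continuous subanalytic $f$ satisfying (7) if and only if all minimizers of $c$ on $\operatorname{bd}\Omega_\infty$ lie in $A$. Under (A4), this $f$ can be taken locally Lipschitz.*

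*If $A$ and $B$ are compact and semialgebraic, the functions here and in Theorem 13 can be taken semialgebraic.*

**Proof.** A coercive function attains its minimum on $\operatorname{cl}\Omega_\infty$, so Proposition 9 gives necessity.

In the preceding construction, take $\chi$ with compact support. Case (a) of Lemma 12 then applies to $\Omega_\infty$ as well. To obtain a coercive function, use
$$m_{\Omega_\infty}=\min_{\operatorname{bd}\Omega_\infty}c,\qquad g_{\Omega_\infty}(x)=m_{\Omega_\infty}+1+|x|.$$
Case (a) still applies, and the new hypothesis ensures $\eta_2=1$ near each point of $B\setminus A$. The rest of the proof is unchanged. Only finitely many components and simplices are involved, so semialgebraic data give a semialgebraic function. $\diamond$

**Corollary 15** *Let $n\ge3$ and let $Z\subset\mathbb R^n$ be closed and subanalytic. The following are equivalent.*

*(i) $Z=\operatorname{crit}f$ for a continuous subanalytic $f:\mathbb R^n\to\mathbb R$.*

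*(ii) $Z=\operatorname{crit}f$ for a locally Lipschitz subanalytic $f:\mathbb R^n\to\mathbb R$.*

*(iii) The boundary of every bounded component of $\mathbb R^n\setminus Z$ meets at least two components of $Z$.*

*If $Z$ is compact and nonempty with connected complement, then $Z=\operatorname{crit}f=\operatorname{argmin}f$ for some coercive, locally Lipschitz subanalytic $f$.*

**Proof.** Conditions (A1) and (A3) show that (i) implies (iii). For (iii)$\Rightarrow$(ii), take $A=B=Z$ and give $c$ distinct values on distinct components. Clearly (ii) implies (i). The last assertion is Theorem 14 with $A=B=Z$ and $c=0$. $\diamond$

The last assertion applies, for instance, to every polygonal link in $\mathbb R^3$. By contrast, if all critical points of a coercive $C^1$ function are global minimizers, the mountain pass theorem forces them to form a connected set.

**Remark 2** Theorem 13 fails for $n=2$. Divide the unit circle into four closed quarter arcs, assign them alternately to $A$ and $B$, and put $c=0$ on the circle. Inside the disc, add one point to $B$ with $c=1$, and another to $A$ with $c=-1$. These data are Lipschitz admissible.

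Suppose a continuous subanalytic $f$ satisfies (7). Each component of $\{f>0\}$ in the open disc contains a local maximizer, which must be the added point of $B$. So this set is connected, and likewise $\{f<0\}$ in the disc is connected. By Lemma 8, each arc of $A$ contains a point near which $f>0$ off the circle. Each arc of $B$ contains a point near which $f<0$ off the circle. We obtain two disjoint paths in the closed disc with interlaced endpoints on the circle, contradicting the Jordan curve theorem.

## References

[1] Bolte, J., Daniilidis, A. & Lewis, A., A nonsmooth Morse–Sard theorem for subanalytic functions, *J. Math. Anal. Appl.* **321** (2006), 729–740.

[2] Bolte, J., Daniilidis, A. & Lewis, A., The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.* **17** (2007), 1205–1223.

[3] Bolte, J., Daniilidis, A., Lewis, A. & Shiota, M., Clarke critical values of subanalytic Lipschitz continuous functions, *Ann. Polon. Math.* **87** (2005), 13–25.

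[4] Bolte, J., Daniilidis, A., Lewis, A. & Shiota, M., Clarke subgradients of stratifiable functions, *SIAM J. Optim.* **18** (2007), 556–572.

[5] Drusvyatskiy, D., Ioffe, A. D. & Lewis, A. S., Curves of descent, *SIAM J. Control Optim.* **53** (2015), 114–138.

[6] van den Dries, L., *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998).

[7] van den Dries, L. & Miller, C., Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

[8] Fernando, J. F., On the set of local extrema of a subanalytic function, arXiv:1803.06017.

[9] Grayson, M. & Pugh, C., Critical sets in 3-space, *Publ. Math. IHÉS* **77** (1993), 5–61.

[10] Ioffe, A. D., A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* **335** (2007), 882–901.

[11] John, F., Rotation and strain, *Comm. Pure Appl. Math.* **14** (1961), 391–413.

[12] Lempel, A., Even, S. & Cederbaum, I., An algorithm for planarity testing of graphs, in *Theory of Graphs* (Gordon and Breach, 1967), 215–232.

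[13] Norton, A. & Pugh, C., Critical sets in the plane, *Michigan Math. J.* **38** (1991), 441–459.

[14] Rockafellar, R. T. & Wets, R. J.-B., *Variational Analysis* (Springer, 1998).
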